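\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\const}{{\rm const}}
\newcommand{\Pe}{P_{\rm eff}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Learning curves of independent component analysis\\ in coloured noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
The learning curve of independent component analysis is derived rigorously
for observations which form a time series. For a Gaussian background with a
general temporal covariance, the highest empirical contrast after whitening is
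given by a deterministic variational problem. With $N$ channels and a
$1/f^\beta$ spectrum, the kurtosis needs of order $N^2$ samples if
$\beta<1/2$, of order $N^{1/(1-\beta)}$ if $1/2<\beta<1$, and exponentially
many if $\beta=1$. In each case there is a sharp first order transition. For
$1<\beta\le2$ no record is long enough, and the component extracted in place
of the source is a soliton. For $N$ random walks it is a hyperbolic secant
with kurtosis $3N/4$.
\end{abstract}

Independent component analysis (ICA) separates a multichannel recording by
looking for linear combinations of the channels whose amplitude distribution
is far from Gaussian \cite{Hyv01}. The departure from Gaussianity is measured
by averaging a contrast function over the record. With many channels such a
search can succeed on pure noise. The practical question is therefore how long
the record has to be before the best combination is a real source.

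For $P$ independent observations in $N$ dimensions, Urbanczik \cite{Urb03}
answered this by a cavity argument. If the contrast grows like $x^p$ with
$p>2$, the source competes with outputs that contain a single large spike, and
it takes over in a first order transition at $P\propto N^{p/2}$. Auddy and
Yuan \cite{Aud23} have since proved that $N^2$ is the right order for the
kurtosis. For $P\propto N$, there are inner and outer bounds on the amplitude
distributions that can be extracted from Gaussian noise
\cite{Dia84,Bic18,Mon22}. These results assume independent observations.

The recordings to which ICA is applied are usually time series, and brain
signals in particular have spectra close to $1/f$. It was noticed early that
the artefacts then look like broad bumps rather than spikes \cite{Hyv99}.
S\"arel\"a and Vig\'ario \cite{Sar03} demonstrated the bumps in
magnetoencephalograms and argued that they are the more severe problem, one
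which cannot be cured within the strict ICA model. For principal components
the artefacts of strong temporal correlation are understood \cite{Ona21}. For
ICA, as far as I know, neither the limiting shape of the bumps nor the
threshold at which they give way to the source has been calculated.

The present Letter determines both. Its basis is a theorem which replaces the
random set of all outputs of ICA by a deterministic ellipsoid of waveforms
plus Gaussian noise. For correlations of short range, this confirms the scale
found in \cite{Urb03} and gives the constant. Under long memory the scale
changes, and exact learning curves are obtained even for robust contrasts such
as $\ln\cosh$. For $1/f$ noise the transition occurs at $\ln P=\alpha_cN$.
Below the new scale the noise can imitate every amplitude distribution, so
that no choice of contrast helps. The bump selected there by a polynomial
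contrast is the solitary wave of a nonlinear dispersive equation.

To set up the model, regard a signal as a vector in $\R^P$. Let $|x|$ be the
Euclidean length, and put
\[
\ip{x}{x'}=P^{-1}x^Tx',\qquad \|x\|_p^p=P^{-1}\sum_t|x_t|^p,\qquad
\|x\|=\|x\|_2 .
\]
A {\em unit} vector is one with $\|x\|=1$. As in \cite{Urb03}, there is one
source of interest and a Gaussian background. The source is a unit vector
$\gamma$, for the moment deterministic. The background consists of $N$
independent centred Gaussian vectors with a common $P\times P$ covariance
matrix $\Sigma$ of rank greater than $N$. Their span is denoted by $V$. One
observes $N+1$ invertible linear mixtures of these signals. Subtracting time
averages merely changes $\Sigma$ and $\gamma$, and is taken as done. After
empirical whitening, the normalized weight vectors produce exactly the unit
vectors $h\in V+\R\gamma$, whatever the mixing matrix. I call these the
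{\em outputs}. An output has overlap $r=\ip{h}{\gamma}$ with the source, and
empirical contrast
\[
c(h)=P^{-1}\sum_{t=1}^P g(h_t).
\]
The only requirement on $g$ is that, for some $p>2$ and $L$,
\begin{equation}
|g(x)-g(x')|\le L|x-x'|(1+|x|+|x'|)^{p-1}. \label{growth}
\end{equation}
By H\"older's inequality this implies
\begin{equation}
|c(h)-c(h')|\le L\|h-h'\|_p(1+\|h\|_p+\|h'\|_p)^{p-1}. \label{hoelder}
\end{equation}
We want to calculate $C_r$, the highest contrast among outputs of overlap $r$.
Limits refer to $N\to\infty$, with $P$, $\Sigma$ and $\gamma$ depending on $N$
in any way. The abbreviation whp means with probability tending to one. For
random quantities, convergence and the symbols $o$ and $O$ are understood in
probability.

The answer is expressed through the matrix
\begin{equation}
\Pi=\Sigma(\Sigma+\mu)^{-1},\qquad\mbox{where $\mu>0$ is fixed by }
\tr\Pi=N. \label{Pi}
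\end{equation}
This is a known approximation to the mean of the projector onto $V$
\cite{Der20}. Here much more than a mean is needed, because ICA searches all
of $V$. Define
\[
\cE=\{\Pi^{1/2}a:\|a\|\le1\},\qquad R=\max_{v\in\cE}\|v\|_p ,
\]
and, with $y$ a standard Gaussian,
\begin{equation}
\Psi(r,v)=P^{-1}\sum_t\E\,
g\Big(r\gamma_t+\sqrt{1-r^2}\,\big(v_t+\sqrt{1-\|v\|^2}\,y\big)\Big).
\label{Psi}
\end{equation}
Two conditions are used. Both will be verified for the backgrounds treated
below.
\begin{itemize}
\item[(A)] For some fixed $\delta>0$ we have $\tr\Pi^2\le(1-\delta)N$,
$\max_t\Pi_{tt}\le N/(\delta P)$ and $\|\gamma\|_p\le1/\delta$. Moreover
$\ip{\gamma}{\Pi\gamma}\to0$.
\item[(B)] Either $R\to\infty$, or else $R$ is bounded, $\tr\Pi^2=o(N)$ and
$\sum_t|\Pi_{tt}-N/P|=o(N)$.
\end{itemize}

\begin{theorem}\label{main}
Assume {\rm(A)} and {\rm(B)}, and let $\epsilon>0$.
\begin{itemize}
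\item[\rm(i)] Whp, for every output $h$, with $r$ its overlap, there is
$v\in\cE$ such that $|c(h)-\Psi(r,v)|\le\epsilon(1+R)^p$. If $R\to\infty$,
then in addition $\|h-\sqrt{1-r^2}\,v\|_p\le\epsilon R$.
\item[\rm(ii)] Given any deterministic $v\in\cE$, whp there is for each
$r\in[-1,1]$ an output $h$ of overlap $r$ such that
$|c(h)-\Psi(r,v)|\le\epsilon(1+R)^p$.
\end{itemize}
In particular, uniformly in $r$,
\begin{equation}
C_r=\max_{v\in\cE}\Psi(r,v)+o\big((1+R)^p\big). \label{var}
\end{equation}
\end{theorem}

Parts (i) and (ii) hold with the same proof for $g$ with values in $\R^m$. So
they also cover contrasts assembled from several moments, such as Edgeworth
approximations of the entropy.

The proof starts from Gordon's comparison inequality \cite{Gor88}, in the form
with a factor two \cite{Thr15}. Let $G$ be an $n\times n'$ matrix, and let
$z\in\R^n$ and $z'\in\R^{n'}$, all with independent standard Gaussian entries.
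Suppose that $u_j\in\R^n$ and $u_i'\in\R^{n'}$ have Euclidean length one, and
that they and the numbers $\psi_{ij}$ depend continuously on indices from
compact sets. Then
\[
\Pr\Big(\min_i\max_j\,(u_j^TGu_i'+\psi_{ij})\le0\Big)\le
2\Pr\Big(\min_i\max_j\,(z^Tu_j+z'^Tu_i'+\psi_{ij})\le0\Big).
\]
For independent observations, \cite{Mon22} bound the attainable distributions
by a Wasserstein ball, which corresponds to the first of the following two
consequences. From now on $G$ is $P\times N$, so that $V$ is the range of
$\Sigma^{1/2}G$. For a $\sigma$-compact set $X\subset\R^P$,
\begin{equation}
\Pr\big(GJ\in X\mbox{ for some }|J|=1\big)\le
2\Pr\big(|x-z|\le|z'|\mbox{ for some }x\in X\big), \label{G1}
\end{equation}
and for a closed convex set $X$,
\begin{equation}
\Pr\big(GJ\notin X\mbox{ for all }|J|\le1\big)\le
2\Pr\big(|x-z|\ge|z'|\mbox{ for all }x\in X\big). \label{G2}
\end{equation}
By monotone limits it is enough to consider compact $X$. For (\ref{G1}),
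minimize $u^T(GJ-x)$ over $(J,x)$ after maximizing over $|u|=1$. The
comparison quantity is $\min_x|z-x|-|z'|$. For (\ref{G2}), separation of
convex sets shows that the event on the left implies
$\min_u\max_{J,x}u^T(GJ-x)\le0$. Apply Gordon's inequality to $G^T$. Its right
hand event provides a $u$ with $u^T(x-z)\ge|z'|$ for all $x\in X$.

Whitening divides each output by its own random length. The following identity
takes care of this and explains the choice (\ref{Pi}). Put $B=\Pi(1-\Pi)$ and
$D=\tr B$, so that $\delta N\le D\le N$, and define
\[
w=\sqrt{P/D}\,B^{1/2}z,\qquad h^0=\sqrt{\mu}\,B^{1/2}z=\sqrt{\mu D/P}\,w .
\]
Every $x\in\R^P$ can be written as $x=(1-\Pi)z+(\Sigma+\mu)^{-1/2}b$. Then
$h=\Sigma^{1/2}x$ satisfies
\begin{equation}
h=h^0+\Pi^{1/2}b,\qquad |b|^2-|h|^2=\mu\big(|x-z|^2-z^T\Pi z\big),
\label{key}
\end{equation}
as one checks on each eigenspace of $\Sigma$. The three variables $|z'|^2$,
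$z^T\Pi z$ and $z^TBz$ have variances at most $2N$. Hence whp they lie within
$N^{3/4}$ of their means $N$, $N$ and $D$, and I shall assume that they do.
Because the first two means agree, the condition $|x-z|\le|z'|$ becomes in
effect $|b|\le|h|$. Note also that for deterministic $e$,
\begin{equation}
\E\ip{e}{w}^2=\ip{e}{Be}/D\le\ip{e}{\Pi e}/D. \label{fluct}
\end{equation}
Call a unit vector a {\em trial vector} if it has the form
\[
k=\Pi^{1/2}a+sw,\qquad \|a\|\le1+N^{-1/8},\quad 0\le s\le3 .
\]

\begin{lemma}\label{outer}
Let $\cA$ be a deterministic closed set of unit vectors. If whp $\cA$ contains
no trial vector, then whp $\cA$ is disjoint from $V$.
\end{lemma}

\begin{proof}
Apply (\ref{G1}) to the set $X$ of those $x$ for which $h=\Sigma^{1/2}x$ is
nonzero and $h/\|h\|\in\cA$. If $|x-z|\le|z'|$, then (\ref{key}) gives
$|b|^2\le|h|^2+2\mu N^{3/4}$. Further, $|h^0|\le|h|+|b|$ and
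$|h^0|^2=(1+o(1))\mu D$. So $|h|\ge\sqrt{\mu D}/3$ for large $N$. Now
$h/\|h\|=\Pi^{1/2}a+sw$ with $s=\sqrt{\mu D}/|h|\le3$ and
$\|a\|^2=|b|^2/|h|^2\le1+18N^{3/4}/D$. This is a trial vector in $\cA$, so the
right hand side of (\ref{G1}) tends to zero.
\end{proof}

\begin{lemma}\label{inner}
Let $e$ be deterministic with $\|\Pi^{1/2}e\|=1$, and let $0<\eta<1$. Then whp
$V$ contains a unit vector $k$ with $\ip{e}{k}\ge1-\eta$.
\end{lemma}

\begin{proof}
In (\ref{key}) take $b=\tau\Pi^{1/2}e$, with $\tau>0$ determined by
$b^T(1-\Pi)b=(1-\eta)\mu D$. In particular $P\tau^2=|b|^2\ge(1-\eta)\mu D$.
The cross term $b^T\Pi^{1/2}h^0$ has variance $\mu b^T\Pi Bb\le\mu^2D$. Hence
\[
|h|^2=|h^0|^2+b^T\Pi b+o(\mu D)=|b|^2+(\eta+o(1))\mu D .
\]
By (\ref{key}) this gives $|x-z|^2=N-\eta D+o(N)$, so whp $|x-z|<|z'|$. It
also gives $\|h\|\le(1+o(1))\tau/\sqrt{1-\eta}$. Finally, by (\ref{fluct}),
$\ip{e}{h}=\tau+\ip{e}{h^0}=(1+o(1))\tau$. Thus whp $x$ belongs to the
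deterministic closed convex set
\[
X=\big\{x:\ \ip{e}{\Sigma^{1/2}x}\ge
\max\big((1-\eta)\|\Sigma^{1/2}x\|,\ \tau/2\big)\big\}.
\]
By (\ref{G2}), whp some $GJ$ lies in $X$. Normalizing $\Sigma^{1/2}GJ$ yields
$k$.
\end{proof}

It remains to evaluate the contrast on trial vectors. For a unit vector $k$
with $|\ip{k}{\gamma}|<1/2$, let $k^\perp$ be its normalized projection onto
the orthogonal complement of $\gamma$. For $v\in\cE$ put
\[
d(k,v)=(1+R)^{-p}\max_{|r|\le1}
\big|c\big(r\gamma+\sqrt{1-r^2}\,k^\perp\big)-\Psi(r,v)\big| ,
\]
adding the term $\|k^\perp-v\|_p/R$ in the case $R\to\infty$. Set
$d(k,v)=\infty$ if $|\ip{k}{\gamma}|\ge1/2$. When $v$ is replaced by $v'$, the
factor $\sqrt{1-\|v\|^2}$ changes by at most $\sqrt{2\|v-v'\|}$. So
(\ref{hoelder}) gives
\begin{equation}
d(k,v')\le d(k,v)+\const\,\big(\|v-v'\|_p/(1+R)\big)^{1/2}. \label{cont}
\end{equation}

\begin{lemma}\label{trial}
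Uniformly over trial vectors $k=\Pi^{1/2}a+sw$ we have $d(k,v)=o(1)$, where
$v=\Pi^{1/2}a/\max(1,\|a\|)$.
\end{lemma}

\begin{proof}
The variances $\sigma_t^2=PB_{tt}/D$ of the $w_t$ are at most $\delta^{-2}$.
Hence $\E\|w\|_{2p}^{2p}$ is bounded. Also $\|w\|\to1$. By (A) and
(\ref{fluct}),
$|\ip{k}{\gamma}|\le2\|\Pi^{1/2}\gamma\|+3|\ip{\gamma}{w}|=o(1)$, and
therefore
\[
\|k^\perp-v-sw\|_p=o(1+R).
\]
If $R\to\infty$, it follows that $\|k^\perp-v\|_p=o(R)$. By (\ref{hoelder}),
both contrasts in the definition of $d$ then differ from
$c(r\gamma+\sqrt{1-r^2}\,v)$ by $o(R^p)$, and the claim holds.

Now let $R$ be bounded. We have
$\max_{v\in\cE}|\ip{v}{w}|=\|\Pi^{1/2}w\|$, whose mean square is at most
$\tr\Pi^2/D\to0$. So $\|k\|=1$ forces $s=\sqrt{1-\|v\|^2}+o(1)$. Since
$\sum_t|B_{tt}-\Pi_{tt}|=\tr\Pi^2$, condition (B) gives
$\|\sigma^2-1\|_1\to0$, and hence $\|\sigma-1\|_p\to0$. In view of
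(\ref{hoelder}) it only remains to show that
\begin{equation}
\sup_{x,s}\,\big|c(x+sw)-\E\,c(x+sw)\big|\to0, \label{ulln}
\end{equation}
where $0\le s\le3$ and $x=r\gamma+v'$ with $|r|\le1$ and $v'\in\cE$.

Suppose first that $g$ is Lipschitz. For fixed $(x,s)$, the contrast is a
function of $z$ with Lipschitz constant $O(D^{-1/2})$. By Gaussian
concentration, it deviates from its mean by more than $\eta$ with probability
at most $2e^{-\const\,\eta^2N}$. At most $\tr\Pi^2/\eta^4=o(N)$ semi-axes of
$\cE$ exceed $\eta$, so the pairs $(x,s)$ have an $O(\eta)$-net of $e^{o(N)}$
points with respect to $\|\cdot\|$. (This use of a trace condition is borrowed
from mean field theory \cite{Bas17}.) Both terms in (\ref{ulln}) are Lipschitz
in $(x,s)$ when $\|w\|\le2$, and a union bound proves (\ref{ulln}).

A general $g$ is the sum of the Lipschitz function $g(\max(-M,\min(x,M)))$ and
a remainder which vanishes on $[-M,M]$ and obeys (\ref{growth}) with constant
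$2L$. Let $\tilde c$ be the contrast of the remainder, and let $U$ be the set
of times with $|x_t|+3|w_t|>M$. The fraction of times in $U$ is at most
$(2+3\|w\|)^2/M^2$. Two applications of H\"older's inequality give
\[
|\tilde c(x+sw)-\tilde c(x)|\le\const\,(1+\|w\|_p)^{p-1}\|w1_U\|_p
\le\const\,(1+\|w\|_{2p})^{p+1}M^{-1/p}.
\]
The bound does not depend on $(x,s)$ and has mean $O(M^{-1/p})$, while
$\tilde c(x)$ is deterministic. Letting $M\to\infty$ after $N\to\infty$ proves
(\ref{ulln}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The set of unit vectors $k$ with $\min_vd(k,v)\ge\epsilon/2$ is closed. By
Lemmas \ref{outer} and \ref{trial} it whp misses $V$. Every output is then of
the form $r\gamma+\sqrt{1-r^2}\,k^\perp$ with a unit vector $k\in V$, and (i)
follows.

For (ii), write $v=\Pi^{1/2}a^0$ with $\|a^0\|\le1$ and $a^0$ in the range of
$\Sigma$. We first move $a^0$ to the unit sphere. The random vector
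$a'=\sqrt{P/N}\,\Pi^{1/2}z$ has $\|a'\|\to1$. The entries of $\Pi^{1/2}a'$
have variances at most $1/\delta$, with average $\tr\Pi^2/N$. So in both cases
of (B) we get $\|\Pi^{1/2}a'\|_p=o(1+R)$. Fix a realization with these two
properties, and add a bounded multiple of it to $a^0$ to obtain a unit vector
$a^*$. Then $a^*=\Pi^{1/2}e$ for some $e$, and
$\|\Pi^{1/2}a^*-v\|_p=o(1+R)$.

By (\ref{fluct}), a trial vector has $\ip{e}{k}=\ip{a^*}{a}+o(1)$. So
$\ip{e}{k}\ge1-\eta$ implies $\|a-a^*\|^2\le2\eta+o(1)$. Lemma \ref{trial} and
(\ref{cont}) then give $d(k,v)\le\const\,\eta^{1/4}+o(1)$. For small $\eta$,
the closed set $\{k:\ip{e}{k}\ge1-\eta,\ d(k,v)\ge\epsilon\}$ thus whp
contains no trial vector, and so it whp misses $V$. The vector $k$ supplied by
Lemma \ref{inner} must therefore have $d(k,v)<\epsilon$, which proves (ii).

Finally, $\Psi/(1+R)^p$ is equicontinuous in $r$. Hence (\ref{var}) follows
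from (i) and from (ii), applied to the maximizers for a finite grid of values
of $r$.
\end{proof}

We can now work out learning curves. From here on, $\gamma$ is the centred and
normalized record of a fixed stationary ergodic process which is independent
of the background. A single value $\gamma_0$ of the process has mean zero,
variance one and a finite $p$-th moment. By the ergodic theorem, centring and
normalizing change the record by $o(1)$ in $\|\cdot\|_p$, and $|\gamma_t|^p$
is uniformly integrable with respect to $t$. It suffices to verify the
conditions on $\gamma$ in probability, since we can pass to almost surely
convergent subsequences and condition on $\gamma$.

The simplest case is a stationary background whose autocorrelation $\rho$,
with $\rho(0)=1$, decays sufficiently fast. Let $\Sigma_0$ be the $P\times P$
matrix with entries $\rho(t-t')$. It turns into $\Sigma$ when time averages
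are subtracted.

\begin{theorem}\label{short}
Let $\sum_t|\rho(t)|^{p/2}<\infty$ and $P/N^{p/2}\to\alpha\in(0,\infty)$.
Suppose that $g(x)=g_\infty(x)+o(|x|^p)$ for $|x|\to\infty$, with $g_\infty$
positively homogeneous of degree $p$. Then the numbers
$S_P=\max_{|a|\le1}\sum_tg_\infty((\Sigma_0^{1/2}a)_t)$ are bounded, and
uniformly in $r$,
\begin{equation}
C_r=\E\,g\big(r\gamma_0+\sqrt{1-r^2}\,y\big)+(1-r^2)^{p/2}S_P/\alpha+o(1).
\label{shortC}
\end{equation}
\end{theorem}

\begin{proof}
H\"older's inequality, applied to the tail of $\rho$, gives
$\sum_{|t|<P}|\rho(t)|=o(P^{1-2/p})=o(P/N)$. So the eigenvalues of $\Sigma_0$
and $\Sigma$ are $o(P/N)$, and $\Sigma_{tt}\to1$ uniformly. Hence
$\mu\sim P/N$, and $\Pi=(1+o(1))(N/P)\Sigma$ as quadratic forms. Up to factors
$1+o(1)$, the set $\cE$ therefore consists of the vectors
$\sqrt N\Sigma_0^{1/2}a$, $|a|\le1$, with their time averages removed. These
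vectors tend to zero in $\|\cdot\|$, so the averages are negligible. By
Young's convolution inequality,
$\sum_t|(\Sigma_0^{1/2}a)_t|^p\le\sum_t|\rho(t)|^{p/2}$. Thus $S_P$ and $R$
are bounded, (A) and (B) hold, and the maximum of $P^{-1}\sum_tg_\infty(v_t)$
over $\cE$ is $S_P/\alpha+o(1)$.

The two terms of (\ref{shortC}) separate as in the lemma of Brezis and Lieb
\cite{Bre83}. For $0<\eta<1$, the quantity $|g(x+u)-g(x)-g_\infty(u)|$ is at
most $\const\,\eta(1+|x|)^{p-1}$ if $|u|\le\eta$. It is always at most
$\eta|u|^p+L_\eta(1+|x|^p)$, for a suitable $L_\eta$. Insert
$x=r\gamma_t+\sqrt{1-r^2}\,y$ and $u=\sqrt{1-r^2}\,v_t$, and average over $t$
and $y$. The times with $|v_t|>\eta$ form a vanishing fraction, so by uniform
integrability the average is $O(\eta)+o(1)$, uniformly in $r$ and $v$. Since
$\|v\|\to0$, Eq.~(\ref{var}) and the ergodic theorem give (\ref{shortC}).
\end{proof}

For white noise and $g_\infty(-1)\le g_\infty(1)=1$ we have $S_P=1$, and
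(\ref{shortC}) is the cavity result of \cite{Urb03}. For the skewness and the
kurtosis, $g(x)=x^p$ with $p=3$ or $4$, it takes the form
\begin{equation}
C_r=\E y^p+r^p\kappa+(1-r^2)^{p/2}K+o(1), \label{step}
\end{equation}
where $\kappa=\E\gamma_0^p-\E y^p$ and $K=S_P/\alpha$. Assume $\kappa>0$.
Since $|r|^p+(1-r^2)^{p/2}<1$ for $0<|r|<1$, the output of highest contrast
has $|r|\to1$ if $K$ stays below $\kappa$ by a fixed margin, and $r\to0$ if it
stays above. For the kurtosis, $S_P$ increases to a limit $S$, and the
transition is at $P=(S/\kappa)N^2$. Taking $\Sigma_0^{1/2}a$ to be a column of
$\Sigma_0$ shows that $S\ge\sum_t\rho(t)^4$, so any correlation delays
learning. By Parseval's identity, this result for the kurtosis applies to a
stationary $1/f^\beta$ spectrum precisely if $\beta<1/2$.

To go further, synthesize the background from cosine modes. For
$0<\beta\le2$, let $\Sigma$ annihilate constants and have the orthonormal
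eigenvectors and the eigenvalues
\begin{equation}
\phi_j(t)=\sqrt2\cos\frac{\pi j(t-\frac12)}{P},\qquad \omega_j^{-\beta},
\qquad\mbox{with }\ \omega_j=2\sin\frac{\pi j}{2P},\quad 1\le j<P .
\label{pink}
\end{equation}
For $\beta=2$ this is exactly a Gaussian random walk with its time average
removed. Now $\Pi$ has the eigenvalues $\Pi_j=1/(1+\mu\omega_j^\beta)$, and
$\cE$ is a Sobolev ball,
\[
\cE=\Big\{\sum_jv_j\phi_j:\ \sum_j(1+\mu\omega_j^\beta)v_j^2\le1\Big\}.
\]
The role of the sample size passes to the ratio of the trace of $\Sigma$ to
its largest eigenvalue,
\begin{equation}
\Pe=\sum_j\Big(\frac{\omega_1}{\omega_j}\Big)^\beta\sim
\begin{cases}
\pi^\beta\,\Gamma(1-\beta)\,\Gamma(1-\beta/2)^{-2}\,P^{1-\beta},&\beta<1,\\
\ln P,&\beta=1,\\
\zeta(\beta),&\beta>1 .
\end{cases} \label{Peff}
\end{equation}

Let us check that (A) holds whenever $P/N\to\infty$. Clearly
$\Pi_{tt}\le2N/P$. Let $n<2N$ be the number of eigenvalues $\Pi_j>1/2$. For
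$n<j\le2n$ we have $\omega_j\le2\omega_n$, and hence $\Pi_j\ge1/5$. So
$\sum_{j>n}\Pi_j\ge N/6$ and $D\ge N/12$. Next, $N\ge(P-1)/(1+4\mu)$ shows
that $\mu\to\infty$. The increments of any $v\in\cE$ have mean square
$\sum_j\omega_j^2v_j^2\le4/\mu$, so $v$ changes by $o(1)$ in $\|\cdot\|$ when
it is averaged over blocks of a fixed length. Thus
$\|\Pi^{1/2}\gamma\|=\max_{v\in\cE}\ip{\gamma}{v}$ is asymptotically at most
the norm of the block averaged source. By ergodicity this is arbitrarily small
for long blocks, which completes (A).

The last condition in (B) holds as well. Indeed,
$P\Pi_{tt}/N-1=N^{-1}\sum_j\Pi_j\cos(2\pi j(t-\frac12)/P)$. These cosines are
orthogonal except for the pairs $j$, $P-j$, so the mean square over $t$ is at
most $1/N$. To control $R$, use the Hausdorff--Young inequality for a bounded
orthonormal system, followed by H\"older's inequality. For $v\in\cE$ this
gives
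\begin{equation}
\Big\|\sum_{j>n}v_j\phi_j\Big\|_p\le
\sqrt2\,\Big(\sum_{j>n}\Pi_j^{p/(p-2)}\Big)^{1/2-1/p}. \label{HY}
\end{equation}
High frequencies will therefore be harmless if $\beta p/(p-2)>1$, that is, if
$\beta>1-2/p$.

\begin{theorem}\label{long}
Consider the background {\rm(\ref{pink})} with $1-2/p<\beta\le1$, and let
$\Pe/N\to\alpha\in(0,\infty]$. Let $\cF_\alpha$ be the set of functions
$F(x)=\sqrt2\sum_{j\ge1}F_j\cos\pi jx$ on $[0,1]$ with
$\sum_j(1+\alpha j^\beta)F_j^2\le1$, and $\cF_\infty=\{0\}$. Then, uniformly
in $r$,
\begin{equation}
C_r\to\max_{F\in\cF_\alpha}\int_0^1\!{\rm d}x\ \E\,
g\Big(r\gamma_0+\sqrt{1-r^2}\,
\Big(F(x)+\sqrt{1-{\textstyle\int}F^2}\;y\Big)\Big). \label{longC}
\end{equation}
\end{theorem}

\begin{proof}
By (\ref{Peff}), $P/N\to\infty$. The numbers
$\lambda_j=(\omega_1/\omega_j)^\beta$ are at most $(\pi/2j)^\beta$, and their
sum diverges. Hence $\sum_j\lambda_j/(\lambda_j+\theta)\sim\Pe/\theta$ for
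every fixed $\theta>0$. The sum on the left decreases with $\theta$ and equals
$N$ at $\theta=\mu\omega_1^\beta$. So $\mu\omega_1^\beta\to\alpha$. It follows
that $\Pi_j\to1/(1+\alpha j^\beta)$ for each $j$, and that
$\Pi_j\le\const\,j^{-\beta}$. The latter bound gives $\tr\Pi^2=o(N)$ and, by
(\ref{HY}), a bounded $R$. So Theorem \ref{main} applies.

By (\ref{HY}) and its analogue on $[0,1]$, the modes $j>n$ have uniformly
small $p$-norm for large $n$, both in $\cE$ and in $\cF_\alpha$. In particular
$\cF_\alpha$ is compact in $L^p$, and it suffices to compare the two maxima
over the first $n$ modes. There the ellipsoids converge, and
$v_t=F((t-\frac12)/P)$ for a cosine polynomial $F$. Approximate $F$ by a step
function and apply the ergodic theorem on each step. This shows that
$\Psi(r,v)$ converges to the integral in (\ref{longC}). By equicontinuity the
convergence is uniform in $r,F_1,\dots,F_n$.
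\end{proof}

A Lipschitz contrast such as $\pm\ln\cosh x$ satisfies (\ref{growth}) for
every $p>2$. Its learning curve is thus given by (\ref{longC}) for all
$0<\beta\le1$, and lives on the scale $\Pe\propto N$. For the skewness and the
kurtosis, additivity of cumulants turns (\ref{longC}) into (\ref{step}), now
with
\[
K(\alpha)=\max_{F\in\cF_\alpha}\int F^3
\qquad\mbox{or}\qquad
K(\alpha)=\max_{F\in\cF_\alpha}\Big[\int F^4-3\Big(\int F^2\Big)^2\Big].
\]
A narrow bump shows that $K$ is positive and diverges for $\alpha\to0$. For
$\alpha'<\alpha$, comparing the two ellipsoids gives
\[
\Big(\frac{1+\alpha}{1+\alpha'}\Big)^{p/2}K(\alpha)\le K(\alpha')\le
\Big(\frac{\alpha}{\alpha'}\Big)^{p/2}K(\alpha).
\]
So $K$ decreases continuously and strictly to zero, and the overlap jumps from
$0$ to $1$ at the unique root of $K(\alpha_c)=\kappa$. By (\ref{Peff}) the
transition occurs at $P\propto N^{1/(1-\beta)}$ if $\beta<1$. For $1/f$ noise
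it occurs at
\begin{equation}
P=\exp\big((\alpha_c+o(1))N\big). \label{expo}
\end{equation}

Finally, consider records with $\Pe\ll N$. For $\beta>1$ every record is of
this kind, however long it is. To describe the maximizer we need some known
facts on solitary waves. For $1-2/p<\beta\le2$, let $|\partial|^\beta$ be the
Fourier multiplier $|\nu|^\beta$ on the line, and let
$\cH(u)=\int u(1+|\partial|^\beta)u$. The equation
\begin{equation}
|\partial|^\beta Q+Q=Q^{p-1} \label{soliton}
\end{equation}
has a unique even positive solution which maximizes
$\int|u|^p/\cH(u)^{p/2}$. It decreases strictly in $|x|$ and lies in
$H^1(\R)$. This is classical for $\beta=2$ and is due to Frank and Lenzmann
\cite{Fra13} for $\beta<2$.\footnote{They work with the Gagliardo--Nirenberg
quotient, which is obtained from the one used here by optimizing over
dilations.} With $I=\int Q^p=\cH(Q)$ we thus have
\begin{equation}
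\int|u|^p\le I^{1-p/2}\,\cH(u)^{p/2}. \label{sob}
\end{equation}
Maximizing sequences are compact up to translations \cite{Lio84,Bel14}. So if
$\cH(u_n)\le1+o(1)$ and $\int|u_n|^p\to I^{1-p/2}$, then suitable translates
of $\pm u_n$ converge to $Q/\sqrt I$ in $L^p$.

\begin{theorem}\label{bump}
Consider the background {\rm(\ref{pink})} with $P/N\to\infty$ and
$\Pe/N\to0$.
\begin{itemize}
\item[\rm(i)] For every continuous $F$ on $[0,1]$ with $\int F=0$ and
$\int F^2=1$, there are outputs $h$ with $r\to0$ and
$\|h-F(\cdot/P)\|\to0$. Consequently every distribution of mean zero and
variance one is the limit, in quadratic Wasserstein distance, of the amplitude
distributions of outputs with $r\to0$.
\item[\rm(ii)] Let $g(x)=x^p$ with an integer $p\ge3$, and let $\beta>1-2/p$.
Put $\ell=\mu^{1/\beta}$ and $T=P/\ell$. Then $T\to\infty$, and the highest
contrast is $(1+o(1))(2T/I)^{p/2-1}$. Any output $h$ attaining it has $r\to0$
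and, up to sign and reversal of time,
\begin{equation}
\|h-q\|_p=o(\|q\|_p),\qquad\mbox{where }\
q_t=\sqrt{2T/I}\ Q\big((t-\tfrac12)/\ell\big). \label{shape}
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
From $N\le\tr\Sigma/\mu$ we get $\mu\omega_1^\beta\le\Pe/N\to0$. Since
$\omega_j\le j\omega_1$, each fixed $\Pi_j$ tends to one. If $F$ is a cosine
polynomial and $e_t=F((t-\frac12)/P)$, then $\|e\|=1$ and
$\|\Pi^{1/2}e\|\to1$. So Lemma \ref{inner} gives unit vectors $h\in V$ with
$\|h-e\|\to0$, and $\ip{e}{\gamma}\to0$ by ergodicity. Cosine polynomials
approximate every function of mean zero in $L^2$, in particular the quantile
function of a given distribution. This proves (i).

For (ii), we know that $\ell\to\infty$, and
$T^{-\beta}\le\mu\omega_1^\beta\to0$. The main task is to maximize $\|v\|_p$
over $\cE$. To $v=\sum v_j\phi_j$ associate the even $2T$-periodic function
\[
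u(x)=T^{-1/2}\sum_jv_j\cos\nu_jx,\qquad \nu_j=\pi j/T,
\]
so that $v_t=\sqrt{2T}\,u((t-\frac12)/\ell)$. Its energy over one period is
$\cH_T(u)=\sum(1+\nu_j^\beta)v_j^2$. We have
$\mu\omega_j^\beta=(\ell\omega_j)^\beta$ and
$\ell\omega_j=2\ell\sin(\nu_j/2\ell)\ge2\nu_j/\pi$. Let $M\to\infty$
sufficiently slowly. By (\ref{HY}), the modes with $\nu_j>M$ have $p$-norm
$o(T^{1/2-1/p})$, and we discard them. What remains satisfies
$\cH_T(u)\le1+o(1)$, $\int_{-T}^Tu'^2\le M^2$ and $|u|\le\sqrt M$. A Riemann
sum of mesh $1/\ell$ thus approximates $\int|u|^p$ to within
$O(M^{p/2}/\ell)=o(1)$, and
\begin{equation}
\|v\|_p^p=(2T)^{p/2-1}\Big(\int_{-T}^T|u|^p+o(1)\Big). \label{riem}
\end{equation}

To compare with the line, choose an arc of length $\sqrt T$ on which
$\int(u^2+u'^2)\le(1+M^2)/\sqrt T=o(1)$. Multiply $u$ by a piecewise linear
cutoff which vanishes on the middle half of this arc and equals one outside
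the arc. This changes $u$ by $o(1)$ in $H^1$, and hence in energy and in
$L^p$. Cutting the circle open in the gap gives a function $\tilde u$ on the
line. The energy of its periodization differs from $\cH(\tilde u)$ only by the
interaction of $\tilde u$ with its translates, whose supports are at least
$\sqrt T/2$ away. Off the diagonal, the kernel of $|\partial|^\beta$ is
$O(|x-x'|^{-1-\beta})$. So the difference is $O(T^{-\beta/2})$, and
$\cH(\tilde u)\le1+o(1)$. By (\ref{sob}) and (\ref{riem}),
\[
R^p\le(1+o(1))(2T/I)^{p/2-1}.
\]

For the converse, approximate $Q/\sqrt I$ in the energy norm by an even
function $f$ with $\cH(f)<1$, whose Fourier transform is smooth and compactly
supported away from zero. By Poisson summation, the $2T$-periodization of $f$
corresponds to an element $v\in\cE$ for large $N$, and
$c(v)\sim(2T)^{p/2-1}\int f^p$. Hence
\[
\max_{v\in\cE}c(v)\sim R^p\sim(2T/I)^{p/2-1}\to\infty .
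\]

Suppose next that $v\in\cE$ has $\|v\|_p\sim R$. Then $\tilde u$ is a
maximizing sequence for (\ref{sob}). So, on the circle, $\pm u$ is within
$o(1)$ in $L^p$ of a copy of $Q/\sqrt I$ centred at some point $x_0$. Since
$u$ is even, the same holds with $-x_0$. As $Q$ decreases strictly in $|x|$,
the distance between $x_0$ and $-x_0$ on the circle tends to zero. Thus $x_0$
approaches $0$ or $T$, and reversal of time exchanges these two cases. The
Riemann sum estimate, applied to the difference of $\pm u$ and $Q/\sqrt I$,
now gives $\|{\pm v}-q\|_p=o(R)$, where $\|q\|_p\sim R$.

Since $R\to\infty$, Theorem \ref{main} applies, and
$\Psi(r,v)=(1-r^2)^{p/2}c(v)+o(R^p)$. So the highest contrast is
$(1+o(1))R^p$. By part (i) of that theorem, a maximizer satisfies
$\|h-\sqrt{1-r^2}\,v\|_p=o(R)$ for some $v\in\cE$. This forces $r\to0$ and
$\|v\|_p\sim R$, and (\ref{shape}) follows.
\end{proof}

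The width of the bump is found by replacing the sum $\tr\Pi=N$ with an
integral. This gives $T\sim\beta\sin(\pi/\beta)N$ for $\beta>1$, and
$T\sim\pi N/\ln(P/N)$ for $\beta=1$. In the most common cases,
(\ref{soliton}) is the travelling or standing wave equation of a classical
integrable system, and the result is explicit:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllll}
\hline
background & $g(x)$ & equation & $Q(x)$ & highest contrast\\
\hline
random walk & $x^4$ & nonlinear Schr\"odinger & $\sqrt2\sech x$ & $3N/4$\\
random walk & $x^3$ & Korteweg--de Vries & $\frac32\sech^2(x/2)$ &
  $\sqrt{5N}/3$\\
$1/f$ noise & $x^3$ & Benjamin--Ono & $2/(1+x^2)$ &
  $\sqrt{2N/(3\ln(P/N))}$\\
\hline
\end{tabular}
\end{center}
Here $I=16/3$, $36/5$ and $3\pi$, respectively. So the output of highest
kurtosis among $N$ whitened random walks is, in the sense of (\ref{shape}),
the pulse $\sqrt{3N/2}\,\sech(2Nt/P)$ at one end of the record. It carries
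three quarters of the variance of that output. A longer record only stretches
the pulse.

It is instructive that one formula, Eq.~(\ref{var}), accounts for both spikes
and bumps. The cavity analysis of \cite{Urb03} distinguished Gaussian
fluctuations of the fields from large deviations. These are the two terms $sw$
and $\Pi^{1/2}a$ of a trial vector. With independent observations the most
profitable large deviation occupies a single sample, whereas long memory makes
extended ones cheap. This also shows which remedies can work. By Theorem
\ref{bump}(i), no criterion based on the limiting amplitude distribution of an
output can tell the source from the noise when $\Pe\ll N$, which makes the
warning of \cite{Sar03} precise. A temporal filter, on the other hand, changes
$\cE$. Differencing turns random walks into white noise, and by Theorem
\ref{short} of order $N^2$ samples then suffice, provided the increments of
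the source have positive excess kurtosis.

The results concern global maxima and do not say which local maximum a given
algorithm reaches. They assume a Gaussian background whose components share
one spectrum. The borderline $\beta=1-2/p$ has not been evaluated, and
condition (B) excludes white noise with $P\propto N$, where $\cE$ has of order
$N$ axes of appreciable length.

\end{document}
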